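# On the Secure Computation Rate of All-Reduce: Exact Linear Rates of Undirected Networks, and Nonlinear Schemes That Exceed Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** In secure All-Reduce, each of $K$ nodes computes the sum of all inputs over bandwidth-limited links, and prescribed coalitions of curious nodes learn nothing else. There is no dealer, so keys consume bandwidth. We determine the optimal rate of linear schemes for every family of coalitions on every undirected network, in which each pair of nodes may divide its bandwidth between the two directions. The rate is given by a linear program that pays separately for a secure Reduce and a Broadcast. On undirected networks, nonlinear schemes can exceed it by a factor of at most $3/2$, and they sometimes do exceed it. For every $\epsilon>0$ we construct a network, with selected coalitions of at most two nodes, in which the extra traffic that Broadcast causes across one cut falls from a full vector to an $\epsilon$ fraction of a vector. The resulting rate gain is strict but very small. Against single curious nodes and for $K\ge3$, linear schemes are optimal among all schemes on uniform complete, cyclic, ring and hypercube networks.

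## 1 Introduction

All-Reduce gives every node of a network the sum of the inputs of all nodes. Zhou and Sun [1] asked how many sums can be computed per use of a network with given link bandwidths. They bounded this computation rate from above by cuts. They bounded it from below by a linear program over schemes that first Reduce along one spanning tree and then Broadcast along another. Their paper closes by asking for the rate under security constraints. We study that question, and in particular how far one can improve on performing Reduce and Broadcast separately.

We keep the network model of [1], give each node private randomness, and require perfect security against a family of passive coalitions. Chor and Kushilevitz [4] counted the messages needed for private addition. Work on secure aggregation often supplies correlated keys in advance [5, 6], whereas here every key travels over the links. Without security, Yang [3] gave a partition formula for symmetric networks and schedules built from merge and copy operations.

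The closest work is that of Sun [2], who determined the *total* communication of interactive secure summation against threshold coalitions. He also showed that requiring the sum at every party adds exactly $K-1$ vectors. Since a spanning tree has $K-1$ edges, this suggests a finer law: *link by link*, secure All-Reduce should cost a secure Reduce plus a spanning tree.

Our first result is that this law holds for linear schemes. We prove an upper bound on their rate for every network and every family of coalitions (Theorem 1). A matching scheme exists when the bandwidth of each pair may be divided freely between the two directions (Theorem 2). On such undirected networks, arbitrary schemes gain at most a factor $3/2$ (Theorem 3). On the four uniform topologies of [1], with $K\ge3$ and single curious nodes, they gain nothing (Theorem 4).

Our second result is that the law fails for nonlinear schemes (Theorem 5). We construct a network in which security alone forces $J$ vectors across a cut. Every linear scheme needs $J+1$ vectors there, while a nonlinear scheme needs only $J+\epsilon$, because its keys also carry the sum. Linear codes are known to be insufficient for directed network coding [7]. Here they are insufficient for computing one linear function on an undirected network.

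## 2 System Model

Node $i\in[K]$, $K\geq2$, holds an input $W_i$, uniform over $\mathbb F_q^L$, and a finite private random variable $Z_i$. These $2K$ variables are independent. Let $S=W_1+\cdots+W_K$. Entropies are in $q$-ary units. In the network $\mathcal N(\vec\beta)$, the link from $i$ to $j$ has rational bandwidth $\beta_{ij}\ge0$.

A scheme with $N$ network uses is a finite sequence of transmissions of $\mathbb F_q$ symbols. Senders and receivers are fixed in advance, and at most $N\beta_{ij}$ symbols go from $i$ to $j$. Each symbol is a function of the sender's input, its randomness and the symbols it received earlier. Every node must output $S$ with no error. The rate is $L/N$.

This gives the same rates as the slotted model of [1]. To pipeline a scheme, start an independent copy every $N$ slots, and advance every running copy by one transmission in each such period.

Let $\mathfrak T$ be a family of subsets of $[K]$, called coalitions, with $\emptyset\in\mathfrak T$. The view $Y_{\mathcal T}$ of a coalition consists of its inputs, its randomness and all symbols it sends or receives. A scheme is *secure* if
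$$I\big(W_1,\dots,W_K;\,Y_{\mathcal T}\;\big|\;(W_i)_{i\in\mathcal T},\,S\big)=0\qquad\text{for all }\mathcal T\in\mathfrak T. \tag{1}$$
Equivalently, the distribution of the view given the inputs depends only on the coalition's inputs and $S$. A scheme is *linear* if each $Z_i$ is a uniform vector and all symbols and outputs are $\mathbb F_q$-linear. The suprema of the rates of secure schemes and of secure linear schemes are $R^*(\vec\beta)$ and $R^*_{\rm lin}(\vec\beta)$.

Put $c_{ij}=\beta_{ij}+\beta_{ji}$. In an *undirected* network only $\vec c$ is given. Then $R^*(\vec c)$ and $R^*_{\rm lin}(\vec c)$ denote the suprema over all ways of dividing it.

For a set $F$ of unordered pairs of nodes, $X_F$ denotes the symbols exchanged within those pairs, and $n(F)$ is their number. For a partition $\mathcal P$ of $\mathcal H\subseteq[K]$, let $F_{\mathcal P}$ be the set of pairs in $\mathcal H$ that meet two parts. For nonnegative weights $x$ on pairs, define
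$$\sigma(x,\mathcal H)=\min_{\mathcal P:\,|\mathcal P|\ge2}\frac{x(F_{\mathcal P})}{|\mathcal P|-1},$$
with $\sigma=\infty$ if $|\mathcal H|\le1$. By the theorem of Tutte and Nash-Williams [8, 9], for integer $x$ and $R$, the multigraph on $\mathcal H$ has $R$ edge-disjoint spanning trees if and only if $\sigma(x,\mathcal H)\ge R$.

The converses use the standard *splicing* argument. An execution is a possible value of all inputs and randomness. Divide the nodes into blocks, choose one execution for each block, and let each node take its input and randomness from the execution of its block. Replace each symbol passing between blocks by its value in the receiver's execution. By induction on the transmissions, every node sees and outputs what it does in the execution of its block. If no replacement changes a symbol, the spliced run is itself an execution.

## 3 Results

Our benchmark is the linear program
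$$R_{\rm LP}(\vec c)=\max\Big\{R:\ x,y\ge0,\ \ x+y\le\vec c,\ \ \sigma(y,[K])\ge R,\ \ \sigma(x,\mathcal T^c)\ge R\ \ \forall\,\mathcal T\in\mathfrak T\Big\}. \tag{2}$$
Here $y$ is the bandwidth for Broadcast. The bandwidth $x$ is for Reduce, and it must pack spanning trees of the honest nodes for every coalition.

### 3.1 Upper Bound for Linear Schemes

**Theorem 1.** For every network and every $\mathfrak T$, $\;R^*_{\rm lin}(\vec\beta)\le R_{\rm LP}(\vec c)$.

A scheme may mix keys, partial sums and final sums in one symbol, so we must first identify its Broadcast part. We do this by measuring how much disagreement among the outputs can be caused by errors on given links.

*Proof:* Fix a secure linear scheme. Add an error $\eta_e$ to each transmitted symbol $e$. By linearity, node $i$ then outputs $S+\Phi_i(\eta)$ for a linear map $\Phi_i$. Let $\Phi(\eta)$ be the tuple $(\Phi_i(\eta))_{i\in[K]}$ modulo constant tuples. Let $\rho(F)$ be the rank of $\Phi$ on errors supported on the symbols of $F$. The function $\rho$ is monotone and submodular, and $\rho(F)\le n(F)$.

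*Step 1: for every partition $\mathcal P$ of $[K]$,*
$$\rho(F_{\mathcal P})\ge(|\mathcal P|-1)L. \tag{3}$$
Give each part an execution with an arbitrarily chosen sum, and splice. The replacements are errors supported on $F_{\mathcal P}$, and each part outputs its chosen sum. So the image contains every tuple that is constant on each part, which gives (3).

*Step 2: for every $\mathcal T\in\mathfrak T$ and every partition $\mathcal Q=\{\mathcal A_1,\dots,\mathcal A_k\}$ of $\mathcal T^c$ with $k\ge2$,*
$$n(F_{\mathcal Q})-\rho(F_{\mathcal Q})\ge(k-1)L. \tag{4}$$
Let $\mathcal K$ be the vector space of executions with $Y_{\mathcal T}=0$ and $S=0$. For $\omega\in\mathcal K$, splice $\omega$ on $\mathcal A_j$ with the zero execution on all other nodes. This requires an error $\eta^j(\omega)$ that equals $\pm X_e(\omega)$ on the symbols between $\mathcal A_j$ and the other parts, and zero elsewhere. All nodes output zero, so $\eta^j(\omega)\in\ker\Phi$.

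Let $G_j$ be the set of pairs between $\mathcal A_j$ and later parts. The space $\eta^j(\mathcal K)$ vanishes on $G_{j'}$ for $j'>j$. Its projection to $G_j$ has dimension $\dim X_{G_j}(\mathcal K)$. By this triangular structure,
$$n(F_{\mathcal Q})-\rho(F_{\mathcal Q})\ \ge\ \dim\sum_j\eta^j(\mathcal K)\ \ge\ \sum_j\dim X_{G_j}(\mathcal K)\ \ge\ \dim X_{F_{\mathcal Q}}(\mathcal K).$$

If $X_{F_{\mathcal Q}}(\omega)=0$, each splice above is an execution with output zero. Hence the inputs of $\omega$ sum to zero on every part. So on $\mathcal K$ the $k$ part sums are a linear function of $X_{F_{\mathcal Q}}$.

By (1), the zero view is possible for every input that vanishes on $\mathcal T$ and has sum zero. The part sums therefore range over a space of dimension $(k-1)L$. This proves (4).

*Step 3.* Let $E$ be the set of all pairs, and let ${\rm rk}$ be its graphic rank function. Edmonds' polymatroid intersection theorem [10] states that
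$$\max\{y(E):y\ge0,\ y(F)\le\min(\rho(F),L\,{\rm rk}(F))\ \forall F\}=\min_F\big[\rho(F)+L\,{\rm rk}(E\setminus F)\big].$$
Given $F$, let $\mathcal P$ consist of the connected components of $E\setminus F$. Then $F\supseteq F_{\mathcal P}$ and ${\rm rk}(E\setminus F)=K-|\mathcal P|$. By (3), the minimum is at least $(K-1)L$.

Take a maximizer $y$. For every partition $\mathcal P$ of $[K]$,
$$y(F_{\mathcal P})\ge(K-1)L-(K-|\mathcal P|)L=(|\mathcal P|-1)L.$$
Put $x=n-y\ge0$. By (4), $x(F_{\mathcal Q})\ge n(F_{\mathcal Q})-\rho(F_{\mathcal Q})\ge(|\mathcal Q|-1)L$. Thus $(x/N,\,y/N,\,L/N)$ is feasible in (2). ∎

### 3.2 Linear Programming Lower Bound

As in [1], a rooted MAC-BC network consists of a spanning tree directed toward a root (the MAC tree) and one directed away from the same root (the BC tree). Write $\vec\beta^z_M$ and $\vec\beta^z_B$ for the two trees of the $z$-th such network.

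**Theorem 2.** Let $\lambda_z\ge0$ be rational weights with sum $R$ and $\sum_z\lambda_z(\vec\beta^z_M+\vec\beta^z_B)\le\vec\beta$. Let $x$ be the undirected version of $\vec\beta-\sum_z\lambda_z\vec\beta^z_B$. If $\sigma(x,\mathcal T^c)\ge R$ for every $\mathcal T\in\mathfrak T$, then $R^*_{\rm lin}(\vec\beta)\ge R$. Consequently, every undirected network satisfies
$$R^*_{\rm lin}(\vec c)=R_{\rm LP}(\vec c).$$

*Remark:* For $\mathfrak T=\{\emptyset\}$, the first statement is the lower bound of [1]. The proof sends a uniformly random flow whose divergence at each node is that node's input. Condition (b) below is the generic rank condition of Tay [11]. Liang and Vaidya [12] used it on honest subgraphs for Byzantine broadcast. Cycles are handled with a delay variable, as in [13].

*Proof:* Scale so that all bandwidths and weights are integers. Remove the $R$ BC trees and view the remaining bandwidth as unit arcs. These contain disjoint MAC trees $T_1,\dots,T_R$, with roots $r_1,\dots,r_R$ matching those of the BC trees. Add a virtual arc $o_k$ with tail $r_k$ and no head. Let $e(i,k)$ be the arc of $T_k\cup\{o_k\}$ that leaves $i$.

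*Step 1: coding vectors.* Over an extension field $\mathbb F$, assign a vector $v_e\in\mathbb F^R$ to each arc. For $o_k$ take the unit vector $u_k$. For scalars $f_e$ on the arcs, define
$$(\partial f)_i=\sum_{e\text{ leaving }i}v_ef_e-\sum_{e\text{ entering }i}v_ef_e .$$
We require three properties.

- **(a)** For each $i$, the vectors $v_{e(i,1)},\dots,v_{e(i,R)}$ form a basis.
- **(b)** For each $\mathcal T\in\mathfrak T$, every tuple of vectors on $\mathcal T^c$ with sum zero equals $\partial f$ for some $f$ supported on real arcs inside $\mathcal T^c$.
- **(c)** $I-A$ is invertible. Here $A$ is the matrix indexed by arcs that is defined by $v_{e'}=\sum_kA_{e(i,k),e'}\,v_{e(i,k)}$ for each arc $e'$ entering $i$, with all other entries zero.

For (a) and (c), consider the assignment $v_e=u_k$ on $T_k$ and zero on the other real arcs. The bases are then standard and $A$ is nilpotent. For (b), take $R$ disjoint undirected spanning trees of $\mathcal T^c$. Put $u_k$ on the $k$-th tree and zero on the other real arcs.

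Each property is therefore guaranteed by the nonvanishing of determinants that are nonzero rational functions of the $v_e$. In (b), the determinant is a maximal minor of $\partial$ on $\mathcal T^c$ with the rows of one node deleted. Over a large enough finite field $\mathbb F$, all the properties hold together.

*Step 2: delays.* Let $U$ have column $u_k$ at $o_k$ and zero columns elsewhere. Let $v_e(D)$ be the columns of $U(I-DA)^{-1}$. They are rational functions of $D$ with no pole at $0$ or $1$, and
$$v_e(1)=v_e,\qquad v_{o_k}(D)=u_k,\qquad v_{e'}(D)=D\sum_ev_e(D)A_{e,e'}\ \text{ for real arcs }e'. \tag{5}$$
From now on, $\partial$ is formed with the $v_e(D)$. The determinants for (a) and (b) are nonzero at $D=1$, so they are nonzero power series. Let $d$ bound their orders of vanishing at $0$, and put $\mathcal R=\mathbb F[D]/(D^t)$ with $t>d$. By Cramer's rule, the linear systems in (a) and (b) are solvable over $\mathcal R$ whenever the target vectors lie in $D^d\mathcal R^R$.

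*Step 3: the scheme.* Identify the input alphabet with $D^d\mathcal R^R$. Node $i$ draws elements $\xi_e\in\mathcal R$ for its outgoing arcs, uniformly among the solutions of $\sum_ev_e(D)\xi_e=W_i$. This can be done linearly. On arc $e$ it sends
$$X_e=\xi_e+D\sum_{e'}A_{e,e'}X_{e'},$$
one coefficient at a time. The factor $D$ makes this causal.

By (5), $(\partial X)_i=W_i$. Summing over $i$ gives $\sum_ku_kX_{o_k}=S$. So $r_k$ obtains the $k$-th component of $S$, which it sends along the $k$-th BC tree. The rate is $R(t-d)/t$, which tends to $R$.

The map $\xi\mapsto X$ is a bijection. Hence, given the inputs $W$, the vector $X$ is uniform on $\{X:\partial X=W\}$. The view of $\mathcal T$ is determined by $S$ and the values of $X$ on arcs that meet $\mathcal T$.

Suppose that $W'$ agrees with $W$ on $\mathcal T$ and has the same sum. By (b), $W'-W=\partial f$ for some $f$ supported inside $\mathcal T^c$. Translation by $f$ matches the two distributions of $X$ and preserves the view. This proves (1).

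Finally, take a rational optimal solution of (2) and scale it to integers. Both $x$ and $y$ contain $R$ disjoint spanning trees of $[K]$. Direct those of $x$ toward node 1, those of $y$ away from node 1, and the remaining bandwidth arbitrarily. The first statement now gives $R^*_{\rm lin}(\vec c)\ge R_{\rm LP}(\vec c)$. Theorem 1 gives the reverse inequality. ∎

### 3.3 Arbitrary Schemes and Specific Topologies

**Lemma 1.** In every secure scheme, for each partition $\mathcal Q$ of $\mathcal T^c$ with $\mathcal T\in\mathfrak T$, and each partition $\mathcal P$ of $[K]$, both having at least two parts,
$$H(X_{F_{\mathcal Q}}\mid Y_{\mathcal T},S)\ge(|\mathcal Q|-1)L, \tag{6}$$
$$n(F_{\mathcal P})\ge(|\mathcal P|-1)L+H(X_{F_{\mathcal P}}\mid S). \tag{7}$$

*Proof:* Take two executions with the same $(X_{F_{\mathcal Q}},Y_{\mathcal T},S)$. Splice the first on a part $\mathcal A$ with the second on all other nodes. The result is an execution in which the nodes outside $\mathcal A$ output $S$. So the two executions have the same input sum on $\mathcal A$. Thus the triple determines all part sums. By (1), these have entropy $(|\mathcal Q|-1)L$ given $(Y_{\mathcal T},S)$. This proves (6).

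For $\mathcal A\in\mathcal P$, let $\delta\mathcal A$ be the set of pairs with exactly one node in $\mathcal A$. Expand $H(X_{\delta\mathcal A})$ by the chain rule in order of transmission. A symbol entering $\mathcal A$ contributes at most 1.

By splicing, fixing the earlier symbols on $\delta\mathcal A$ restricts the private variables of $\mathcal A$ and $\mathcal A^c$ to a product set. They therefore remain independent. Hence a symbol leaving $\mathcal A$ contributes exactly its entropy given all earlier symbols on $F_{\mathcal P}$. Summing over the parts gives
$$\sum_{\mathcal A}H(X_{\delta\mathcal A})\le n(F_{\mathcal P})+H(X_{F_{\mathcal P}}).$$

Splicing two executions with the same $X_{\delta\mathcal A}$ shows that their outputs agree, so $X_{\delta\mathcal A}$ determines $S$. Each pair of $F_{\mathcal P}$ lies in two of the sets $\delta\mathcal A$. By Shearer's inequality [14], the left side is therefore at least $|\mathcal P|L+2H(X_{F_{\mathcal P}}|S)$. Since $H(X_{F_{\mathcal P}})=L+H(X_{F_{\mathcal P}}|S)$, we obtain (7). ∎

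**Theorem 3.** For every undirected network and every $\mathfrak T$, $\;R^*(\vec c)\le\frac32R^*_{\rm lin}(\vec c)$.

*Proof:* Let $R$ be the rate of a secure scheme. By (6), $\sigma(\vec c,\mathcal T^c)\ge R$ for every coalition. By (7), together with (6) for $\mathcal T=\emptyset$, $\sigma(\vec c,[K])\ge2R$. So $x=2\vec c/3$ and $y=\vec c/3$ achieve $2R/3$ in (2). Now apply Theorem 2. ∎

We next return to fixed link directions. Let $\overline R$ be the cut-set bound of [1], the least bandwidth leaving a nonempty proper subset of the nodes.

**Theorem 4.** Let $K\ge3$, and let $\mathfrak T$ consist of $\emptyset$ and all single nodes. If $\sum_{i,j}\beta_{ij}=K\overline R>0$, then
$$R^*(\vec\beta)=R^*_{\rm lin}(\vec\beta)=\frac{K\overline R}{2K-1}.$$

*Remark:* This covers the uniform complete, cyclic, ring and $2^U$-node hypercube networks, where $\overline R=K-1,\,1,\,2$ and $U$, respectively. On these networks, the rate of [1] is $K\overline R/(2K-2)$. The converse is a bound on total communication, the problem treated in [2], and we derive it for completeness.

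*Proof:* Order the pairs, and let $h_e$ be the entropy of $X_e$ given $S$ and the symbols of earlier pairs. Apply (6) to $\mathcal T=\{i\}$ and the partition into single nodes. This gives $\sum_{e\not\ni i}h_e\ge(K-2)L$. Each pair avoids $K-2$ nodes, so summing over $i$ gives $H(X_E|S)\ge KL$. By (7), $n(E)\ge(2K-1)L$, which is the converse.

For achievability, put $R=K\overline R/(2K-1)$ and $\theta=(K-1)/(2K-1)$. Edmonds' branching theorem [15] gives disjoint BC trees with prescribed roots whenever each nonempty node set is entered by at least as many arcs as there are roots outside it, counted with multiplicity.

Since $\theta\overline R=(K-1)R/K$, after scaling to integers $\theta\vec\beta$ contains BC trees of weight $R/K$ at each root. By the same theorem with arcs reversed, $(1-\theta)\vec\beta\geq\theta\vec\beta$ contains MAC trees with the same root weights.

The hypothesis forces the bandwidth entering each node to be exactly $\overline R$. For a partition $\mathcal Q$ of $\mathcal T^c$, bandwidth at least $\overline R$ leaves each part, and at most $\overline R$ in total enters $\mathcal T$. So $\sigma(\vec c,\mathcal T^c)\ge\overline R$. As $(1-\theta)\overline R=R$, Theorem 2 applies. ∎

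### 3.4 A Class of Networks where $R^*>R^*_{\rm lin}$

**Theorem 5.** For every field size $q$ and every $\epsilon\in(0,1)$, there are an integer $J$, a network $\mathcal N(\vec\beta)$ with a distinguished node called the hub, and a family $\mathfrak T$ with the following properties. The family consists of $\emptyset$, all single nodes and some pairs.

1. $R^*(\vec\beta)\ge1$, and the links at the hub have total bandwidth at most $J+\epsilon$.
2. Every secure scheme on this topology exchanges at least $JL$ symbols with the hub, even if only the hub must output $S$.
3. Every secure linear scheme on this topology exchanges at least $(J+1)L$ symbols with the hub.

Items 2 and 3 allow the links to be used in either direction. In particular,
$$R^*_{\rm lin}(\vec c)\le\frac{J+\epsilon}{J+1}<1\le R^*(\vec\beta).$$

The scheme rests on a way to hide a key $\gamma$ in a pair of ternary words. Two different observers learn nothing about $\gamma$, while a third recovers $\gamma$ and almost all of the words. The idea comes from the small distributions that violate linear rank inequalities such as Ingleton's; see [16].

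#### 3.4.1 Hiding a Key in Two Words

Fix an even integer $g\ge10$. Let $k$ be the least integer with $3^k\ge2q^g$, and put $\ell=kq^g$. Divide the positions $[\ell]$ into $q^g$ groups of size $k$, indexed by $\mathbb F_q^g$. Let $\Omega$ be the set of pairs $(a,b)$ of words in $\mathbb F_3^\ell$ that differ somewhere in every group. Then
$$|\Omega|=3^{2\ell}(1-3^{-k})^{q^g}\ge3^{2\ell}/2 .$$

Given $(a,b)\in\Omega$ and $\gamma\in\mathbb F_q^g$, let $O=\{j:a_j\ne b_j\}$, and let $i$ be the first position of $O$ in group $\gamma$. Form $a'$ and $b'$ from $a$ and $b$ by replacing both $a_i$ and $b_i$ with the third element of $\mathbb F_3$.

**Lemma 2.** Let $(a,b,\gamma)$ be uniform on $\Omega\times\mathbb F_q^g$.

- (i) The key $\gamma$ is independent of $(a',b,O)$. It is also independent of $(a,b',O)$.
- (ii) The map $(a,b,\gamma)\mapsto(a',b',O)$ is exactly two-to-one, so it takes $M=|\Omega|q^g/2$ values.

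*Proof:* The words $a'$ and $b$ differ exactly on $O$. For fixed $\gamma$, the map $(a,b)\mapsto(a',b)$ is therefore an involution of $\Omega$. So $(a',b)$ is uniform on $\Omega$ for every $\gamma$, and it determines $O$. The same holds for $(a,b')$.

For (ii), $i$ is the only position of $O$ at which $a'$ and $b'$ agree. This determines $\gamma$, and it determines $(a,b)$ up to exchanging $a_i$ and $b_i$. That exchange does not change $(a',b',O)$. ∎

Label the values of $(a',b',O)$ by $\mathbb Z_M$. A word can be written with $w=\lceil\ell\log_q3\rceil\ge g$ symbols of $\mathbb F_q$, and
$$\log_qM\ge2w+g-4 .$$
Thus a label holds almost $g$ more symbols than the two words $a'$ and $b'$.

We call $(i,a_i)$ and $(i,b_i)$ the *hints*. They restore $a$ from $a'$ and $b$ from $b'$, respectively. Each can be written as $\gamma$ followed by $s=\lceil\log_q3k\rceil$ further symbols. Since $k=O(g)$, we have $s/g\to0$ as $g\to\infty$.

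#### 3.4.2 The Network

Choose the parameters in the following order.

- Choose $g$ with $4s/g\le\epsilon/3$.
- Choose $m\ge2$ with $(m-1)(2w+g-4)\ge m(2w+g/2)$.
- Put $B=m(2w+g/2)$ and $\lambda=2mw/B<1$. Note that $q^B\le M^{m-1}$ and $B\ge2g$.
- Choose $h\ge1$ with $\lambda^h\le\epsilon/3$.

Some nodes are called *heads*. There is one top head, at depth $0$. Each head at depth $j<h$ *owns* $m$ paths, each on seven new nodes:
$$p_1-v_1-r_1-u-r_2-v_2-p_2 .$$
The ends $p_1$ and $p_2$ are heads at depth $j+1$. All heads are linked to one another. One more node $v_0$ is linked to the top head. Call the graph built so far $\Gamma$.

The hub is a further node. It is linked to $v_0$, to the nodes $v_1$ and $v_2$ of every path, and to the heads at depth $h$. Let $J$ be the number of $v$-nodes, including $v_0$. The pairs in $\mathfrak T$ are
$$\{p_1,r_2\}\quad\text{and}\quad\{p_2,r_1\}\qquad\text{for every path.}$$
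The bandwidths will be those used by the scheme below.

*Proof of Theorem 5, items 2 and 3:* After deleting $\{p_1,r_2\}$, the set $\{v_1,r_1,u\}$ is joined to the other nodes only by the link from $v_1$ to the hub. The same holds for $\{p_2,r_1\}$ and $\{v_2,r_2,u\}$ with the link at $v_2$. Deleting the top head leaves $v_0$ with only its link to the hub.

By (6), each of these $J$ links carries at least $L$ symbols. The proof of (6), applied to the part that does not contain the hub, uses only the hub's output. This gives item 2.

For a linear scheme, the proof of Theorem 1 splits the symbol counts as $n=x+y$. Here $x\ge L$ on each of the $J$ links, and $y$ has total at least $L$ on the links at the hub. This gives item 3. ∎

#### 3.4.3 The Nonlinear Scheme

*Proof of Theorem 5, item 1:* Divide the inputs into blocks of length $L_0=B^h$. Each block has a Reduce phase followed by a Broadcast phase. Below, $W_i$ and $S$ refer to the current block.

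Before each Reduce phase, the hub shares a key $\kappa_v\in\mathbb F_q^{L_0}$ with every $v$-node other than $v_0$. Put $\kappa_i=0$ for all other nodes. For the first block, the hub sends fresh uniform keys. For every later block, the keys come from the preceding Broadcast phase.

**Reduce phase.** The ends of each edge of $\Gamma$ share a fresh uniform mask, which one end adds and the other subtracts. Each node $i$ of $\Gamma$ forms
$$\widetilde W_i=W_i+\kappa_i+(\text{its signed masks}).$$
The nodes other than $v_0$ send these values to $v_0$ within $\Gamma$. Node $v_0$ sends $\sum_i\widetilde W_i$ to the hub. The hub subtracts the keys, adds its own input and obtains $S$.

**Broadcast phase: encoding.** Each head at depth $j$ will receive a message of $L_j=w^jB^{h-j}$ symbols. The message of the top head is $S$. The hub generates the other messages from the top down.

For a head at depth $j<h$, the hub cuts its message into $t_j=L_j/B$ pieces of $B$ symbols. Each piece is handled in one *round*, with fresh randomness:

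1. Encode the piece injectively as $(\mu_1,\dots,\mu_{m-1})\in\mathbb Z_M^{m-1}$.
2. Draw a uniform $\zeta\in\mathbb Z_M$. Assign the shares $\zeta,\ \zeta+\mu_1,\dots,\zeta+\mu_{m-1}$ to the $m$ paths owned by the head. This is a ramp scheme [17].
3. For each path, draw at random one of the two triples $(a,b,\gamma)$ whose label is its share.

The $t_j$ words $a'$ of a path form the message of $p_1$, and its $t_j$ words $b'$ form the message of $p_2$. Each of these messages has $t_jw=L_{j+1}$ symbols.

A single share is uniform whatever the owner's message is. By Lemma 2(ii), we obtain:

> **(F)** The triples $(a,b,\gamma)$ of any one path are independent across rounds, uniform, and independent of $S$.

**Broadcast phase: delivery.** The hub sends the heads at depth $h$ their messages. For every path and round, it sends the two hints to $v_1$ and $v_2$. Decoding then runs from the bottom up, as follows on each path.

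1. The heads $p_1$ and $p_2$ pass $a'$ and $b'$ to $v_1$ and $v_2$.
2. These nodes restore $a$ and $b$, and send them to $u$ through $r_1$ and $r_2$.
3. Node $u$ computes $O$ and returns it to $p_1$ through $r_1$ and $v_1$.
4. The heads $p_1$ and $p_2$ report $(a',O)$ and $b'$ directly to the owner of the path.

The owner now knows all $m$ shares of each round, and hence its own message. Eventually the top head recovers $S$ and sends it to all nodes of $\Gamma$.

**New keys.** On a path with $t_j$ rounds, the values of $\gamma$ make up $t_jg\le L_0g/B\le L_0/2$ symbols. They form the first coordinates of the next key $\kappa_{v_1}$ and the last coordinates of the next key $\kappa_{v_2}$. The hub fills all remaining coordinates by sending fresh uniform symbols to $v_1$ and $v_2$.

**Bandwidth.** In one block, the link between $v_0$ and the hub carries $L_0$ symbols. The link to any other $v$-node carries $L_0$ key symbols, plus $s$ further symbols per round. Summed over all paths, the number of rounds is
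$$\sum_{j<h}m(2m)^jt_j=\frac{L_0}{2w+g/2}\sum_{j<h}\lambda^j\le\frac{2L_0}{g}.$$
The heads at depth $h$ receive $(2m)^hL_h=\lambda^hL_0$ symbols in total. The traffic at the hub per block is therefore at most
$$\Big(J+\frac{4s}{g}+\lambda^h\Big)L_0\le\Big(J+\frac{2\epsilon}3\Big)L_0 .$$
With at least $3J/\epsilon$ blocks, the initial keys add at most $\epsilon L_0/3$ per block. Let $\beta_{ij}$ be the number of symbols sent from $i$ to $j$, divided by the total input length. The rate is then 1, and the bandwidth at the hub is at most $J+\epsilon$.

**Security.** Fix the inputs and a coalition $\mathcal T$. The Broadcast phases depend only on the block sums and on independent randomness of the hub.

The graph $\Gamma-\mathcal T$ has at most one component $\mathcal C$ that does not contain $v_0$. Such a component occurs in exactly two cases:

- $\mathcal T$ is $\{v_0\}$ or the top head. Then $\mathcal C$ contains all $v$-nodes other than $v_0$.
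- $\mathcal T$ is $\{p_1,r_2\}$ or $\{p_2,r_1\}$. Then $\mathcal C$ is $\{v_1,r_1,u\}$ or $\{v_2,r_2,u\}$, respectively.

Consider one Reduce phase, and condition on all keys and on the masks known to $\mathcal T$. The remaining masks make the values $\widetilde W_i$ in each component uniform subject to their sum, independently across components. The value $\widetilde W_{v_0}$ is never sent on its own. The total sent to the hub is already determined by $S$ and the hub's own data. It is also determined by what $v_0$ holds and receives.

So the view of this phase can be generated from $S$, the coalition's own data and, if $\mathcal C$ exists, the single vector
$$\sum_{i\in\mathcal C}W_i+\kappa_{\mathcal C},\qquad\text{where }\kappa_{\mathcal C}=\sum_{i\in\mathcal C}\kappa_i. \tag{8}$$

We claim that $\kappa_{\mathcal C}$ is uniform and independent of the coalition's view of the phase that produced it. This is clear for the initial keys, so consider a Broadcast phase.

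In the first case, take any path. Every coordinate of $\kappa_{v_1}+\kappa_{v_2}$ contains a fresh symbol of its own that $\mathcal T$ never sees. The claim follows.

In the second case, let $\mathcal T=\{p_1,r_2\}$, so that $\kappa_{\mathcal C}=\kappa_{v_1}$. The coalition sees $S$, the values $(a',b,O)$ of its path, and the reports from any paths owned by $p_1$. Those reports are generated from the words $a'$ with fresh randomness. By (F) and Lemma 2(i), the values of $\gamma$ are uniform and independent of all this. The rest of $\kappa_{v_1}$ is fresh. The coalition $\{p_2,r_1\}$ is handled in the same way, using $(a,b',O)$.

For fixed inputs, different Broadcast phases are independent. So the vectors (8) are uniform, independent across blocks, and independent of the coalition's views of all Broadcast phases. The distribution of the entire view therefore depends only on the coalition's inputs and the sums. This proves (1). ∎

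## 4 Discussion

On undirected networks, linear schemes cannot improve on a secure Reduce followed by a Broadcast, whatever the coalitions are. The proof uses the submodularity of a rank function defined by link errors. Theorem 5 shows that the resulting bound is false for general schemes. In its network, the additional cost of Broadcast across a cut can be made an arbitrarily small fraction of the linear cost.

The number $J$ in Theorem 5 is enormous, so the multiplicative gain we obtain is tiny. The supremum of $R^*(\vec c)/R^*_{\rm lin}(\vec c)$ lies in $(1,3/2]$, and we have not determined it.

The construction also relies on a selected family of pairs. For example, the pair $\{p_1,r_1\}$ would see both $a'$ and $a$. We do not know whether $R^*(\vec c)=R_{\rm LP}(\vec c)$ holds for all undirected networks when $\mathfrak T$ consists of all sets of at most $T$ nodes, even for $T=1$. For networks with fixed link directions, Theorems 1 and 2 bound the linear rate from both sides, but we have not determined it in general.
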